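# A Short Proof of the Guarantee for Cost-effective Forward Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When sensors have different prices, should we pick the one with the largest benefit, or the one with the largest benefit per unit cost? Either greedy rule can fail badly. Why, then, is it enough to try both?

Leskovec et al. proved that the better of the two greedy placements earns at least $\frac12(1-1/e)$ of the optimum. Their theorem covers every nondecreasing submodular reward that vanishes on the empty set, with additive nonnegative costs and a single budget. We give a short proof under the same assumptions, with the larger constant $1/3$. For each node left out, we split the budget into the cost of that node and the remainder, and let each greedy placement account for one part. The proof needs no recurrence, exponential estimate or threshold. It uses the optimal placement only in its last step.

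**Categories and Subject Descriptors:** F.2.2 Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms; Theory.

**Keywords:** Submodular functions; Budget constraints; Greedy algorithms; Sensor placement.

## 1. INTRODUCTION

We revisit the problem of choosing which nodes of a network to monitor on a limited budget. A water utility faces it when buying contamination sensors, and a reader faces it when deciding which blogs to follow. Leskovec, Krause, Guestrin, Faloutsos, VanBriesen and Glance [8] showed that natural rewards in both settings are *submodular*: a node becomes less useful as other nodes are selected.

Their algorithm, CEF, runs two greedy selections and keeps the better result. One ranks nodes by gain, and the other by gain per unit cost. Their main guarantee [8, Theorem 3] is that CEF, and with it the lazy implementation CELF, achieves $\frac12(1-1/e)\approx 0.316$ of the optimum.

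The usual proof follows the gap between the greedy and optimal rewards from step to step. We begin at the end of the run instead. Suppose a node $s$, affordable within the budget $B$, was left out by the benefit-cost rule and still offers reward $r$ per unit cost. That rule must have earned at least this rate while it could afford $s$, so it collected at least $r(B-c(s))$. The other rule collected at least $r\,c(s)$ with its first pick. Adding the two amounts cancels the cost of $s$:

$$r\,(B-c(s))+r\,c(s)=rB.$$

So even a whole new budget, spent on the nodes left out, adds no more than the sum of the two greedy rewards.

Our contributions, for nondecreasing submodular rewards with $R(\emptyset)=0$, are:

- We prove the guarantee of [8] directly from the definitions, with the constant $1/3$ (Section 3.1).
- We show by the same inequality that, if every node costs at most $B$, the online bound of [8] at the benefit-cost placement is at most three times the reward of CEF. This factor is tight (Section 3.2).

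The contribution is the simplicity of the argument. Larger approximation constants are known through longer proofs. Section 4 discusses these and the short arguments closest to ours.

## 2. BUDGETED NODE SELECTION

### 2.1 Problem statement

We are given a finite set $\mathcal V$ of nodes, costs $c(s)\ge0$ and a budget $B>0$. A *placement* $\mathcal A\subseteq\mathcal V$ has cost $c(\mathcal A)=\sum_{s\in\mathcal A}c(s)$ and reward $R(\mathcal A)$. We write

$$\mathrm{OPT}=\max_{c(\mathcal A)\le B}R(\mathcal A),\qquad \delta_s(\mathcal A)=R(\mathcal A\cup\{s\})-R(\mathcal A).$$

As in [8], we assume that $R(\emptyset)=0$, that $R$ is *nondecreasing*, and that $R$ is *submodular*:

$$\delta_s(\mathcal A)\ge\delta_s(\mathcal A')\qquad\text{whenever }\mathcal A\subseteq\mathcal A'\text{ and }s\notin\mathcal A'.$$

### 2.2 The two greedy rules

A node $s\notin\mathcal A$ *fits* $\mathcal A$ if $c(\mathcal A)+c(s)\le B$. Both rules start from the empty placement and add one fitting node at a time, until no node fits. Ties are broken arbitrarily.

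- The *unit-cost* rule adds a fitting node with the largest gain $\delta_s(\mathcal A)$. Its output is $\mathcal A_{GUC}$.
- The *benefit-cost* rule adds a fitting node with the largest ratio $\delta_s(\mathcal A)/c(s)$. Its output is $\mathcal A_{GCB}$.

CEF returns the output with the larger reward. CELF skips some function evaluations but follows the same rules, so our bounds apply to it too.

**Free nodes.** The ratio of a node of cost zero may be defined in any way. Such a node always fits, so it is eventually selected. Hence every node left out has positive cost. For the same reason, both rules are optimal in the degenerate case $B=0$.

## 3. ANALYSIS OF THE ALGORITHM

### 3.1 Offline bound

**THEOREM 1.** *Let $R$ be nondecreasing and submodular with $R(\emptyset)=0$, and let costs be additive and nonnegative. Then*

$$\mathrm{OPT}\le 2R(\mathcal A_{GCB})+R(\mathcal A_{GUC}).$$

*In particular, since $e<3$,*

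$$\max\{R(\mathcal A_{GCB}),R(\mathcal A_{GUC})\}\ \ge\ \tfrac13\,\mathrm{OPT}\ \ge\ \tfrac12(1-1/e)\,\mathrm{OPT}.$$

**PROOF.** Write $\mathcal A=\mathcal A_{GCB}$. Take any node $s\notin\mathcal A$ with $c(s)\le B$, and put $r=\delta_s(\mathcal A)/c(s)\ge0$.

By submodularity, $s$ had ratio at least $r$ throughout the benefit-cost run. So every node $t$ picked while $s$ still fit had gain at least $r\,c(t)$. These nodes cost more than $B-c(s)$ in total, because the run cannot end while $s$ fits. Summing their gains, and dropping the later, nonnegative ones, gives

$$R(\mathcal A)\ \ge\ r\,(B-c(s)).\tag{1}$$

The unit-cost rule could have taken $s$ as its first pick, so

$$R(\mathcal A_{GUC})\ \ge\ R(\{s\})\ \ge\ \delta_s(\mathcal A)\ =\ r\,c(s).\tag{2}$$

Adding (1) and (2) gives $rB\le R(\mathcal A)+R(\mathcal A_{GUC})$, that is,

$$\delta_s(\mathcal A)\ \le\ \frac{c(s)}{B}\,\bigl(R(\mathcal A)+R(\mathcal A_{GUC})\bigr).\tag{3}$$

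Now let $\mathcal O$ be an optimal placement, and add the nodes of $\mathcal O\setminus\mathcal A$ to $\mathcal A$ one at a time. By submodularity, each such node $s$ adds at most $\delta_s(\mathcal A)$. Using (3) and $c(\mathcal O)\le B$,

$$R(\mathcal O)\le R(\mathcal A\cup\mathcal O)\le R(\mathcal A)+\sum_{s\in\mathcal O\setminus\mathcal A}\delta_s(\mathcal A)\le 2R(\mathcal A)+R(\mathcal A_{GUC}).\qquad\blacksquare$$

Theorem 1 contains Theorem 3 of [8], for the same algorithm and under the same hypotheses.

### 3.2 Online bound

Inequality (3) does not mention the optimum, so we can also apply it to fractional selections. The *online bound* of [8, Theorem 4] fills the budget with the unselected nodes in order of decreasing ratio, taking the last one fractionally. Equivalently, it is

$$\widehat R(\mathcal A)=R(\mathcal A)+\max\Bigl\{\sum_{s\notin\mathcal A}x_s\,\delta_s(\mathcal A)\ :\ 0\le x_s\le1,\ \sum_{s\notin\mathcal A}x_s\,c(s)\le B\Bigr\}.$$

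The quality of this bound is assessed by experiment in [8]. We can determine its worst case at the benefit-cost placement.

**THEOREM 2.** *Under the assumptions of Theorem 1, suppose also that every node costs at most $B$. Then*

$$\mathrm{OPT}\ \le\ \widehat R(\mathcal A_{GCB})\ \le\ 3\max\{R(\mathcal A_{GCB}),R(\mathcal A_{GUC})\}.$$

*The factor $3$ cannot be lowered, even for additive rewards.*

**PROOF.** For the first inequality, let $x$ be the indicator vector of $\mathcal O\setminus\mathcal A_{GCB}$ and use the last display in the proof of Theorem 1. For the second, multiply (3) by $x_s$ and sum over $s$. This gives $\widehat R(\mathcal A_{GCB})\le2R(\mathcal A_{GCB})+R(\mathcal A_{GUC})$.

For tightness, let $B=2$ and $0<\varepsilon<1/2$, and let rewards be additive. Take three nodes of cost $1$ and reward $1$, and one node of cost $1+\varepsilon$ and reward $1+2\varepsilon$. Both rules pick the last node, and then nothing fits. Each earns $1+2\varepsilon$, while the online bound is $3+2\varepsilon$. The quotient tends to $3$ as $\varepsilon\to0$. $\blacksquare$

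Nodes costing more than $B$ can be deleted without changing OPT or either run. After this deletion, the online bound at $\mathcal A_{GCB}$ always certifies that CEF has a third of the optimum. In the worst case it certifies no more.

## 4. DISCUSSION AND RELATED WORK

### 4.1 Relationship to earlier proofs

**Proofs by recurrence.** The standard argument for $\frac12(1-1/e)$ is due to Khuller, Moss and Naor [5] for coverage functions. Krause and Guestrin [6] extended it to submodular functions. It stops the run at the first rejected optimal node and shows that each step shrinks the gap to the optimum by a factor $1-c(t)/B$. It then unrolls this recurrence, bounds the product by $1/e$, and splits the resulting over-budget set in two. None of these steps occurs in our proof.

Wolsey's bound of $0.357$ [11] has a compact recent presentation by Baliga, Xie and Byju [1, Proposition 7]. It bounds the reward of a rejected node by its cost times a rate, as we do in (2). It also needs the recurrence, a minimization over two parameters, and a coupling with a greedy variant that stops at its first rejection.

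**Proofs without a recurrence.** The arguments closest to ours were given for other algorithms.

Feldman, Nutov and Shoham [2, Theorem 7] give a short analysis of an algorithm that augments each greedy prefix with one more node. Their proof can be adapted to yield the first inequality of Theorem 1, so we do not claim that inequality as new. It singles out the costliest optimal node and uses a separate lemma to compare the optimum with each prefix augmented by that node. A second case covers runs that never spend enough to exclude the node. Our proof needs no distinguished optimal node, augmented prefixes, comparison lemma or second case.

Yu, Xu and Cui [12] obtain $1/3-\varepsilon$ for a streaming algorithm. They too finish by summing the final gains of the optimal nodes. They control those gains with a threshold computed from an estimate of OPT. Their analysis has three cases: a valuable node costs at least $B/2$, at least half the budget is spent, or less than half is spent. We use each node's own final ratio in place of the threshold, and divide the budget at $c(s)$ rather than at $B/2$. The three cases then become the single addition of (1) and (2).

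**Borrowed ideas.** Inequality (1) rests on a known observation: a node with a high ratio late in the run forces high ratios on the picks made while it was available. Gupta, Roth, Schoenebeck and Talwar [4, Appendix B] use this in their analysis for non-monotone rewards. Baliga et al. [1] bound the remaining gains of two missed optimal nodes by the greedy ratio at the moment each stops fitting. Our last step uses the standard inequality of Nemhauser, Wolsey and Fisher [9]. Applying it only to the final greedy set follows their analysis for matroids [3]. What we add is the reduction of the whole guarantee to the one-node inequality (3), in which the two parts of the budget sum exactly to $B$.

### 4.2 Related work

**Sharper constants.** For the better of the benefit-cost placement and the best affordable single node, Tang et al. [10] proved a ratio of $0.405$, and Feldman et al. [2] proved $0.427$. Kulik, Schwartz and Shachnai [7] gave an upper bound of $0.42945$. Baliga et al. [1] report the exact ratio, about $0.42944$, both for this algorithm and for CELF. Their proof is computer-assisted. Our argument does not recover these constants.

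**Data-dependent bounds.** Tang et al. [10] take the minimum of the online bound over all greedy prefixes, and show that it certifies a ratio of $0.357$. Theorem 2 concerns a single evaluation of the bound, at the final benefit-cost placement.

## 5. CONCLUSIONS

We gave a short, self-contained proof that CEF and CELF achieve a third of the optimum for nondecreasing submodular rewards with $R(\emptyset)=0$ under one additive budget constraint. This implies the guarantee of Leskovec et al. The proof also explains why the two rules complement each other. For any affordable node that the benefit-cost rule leaves out, the unit-cost rule earns that node's rate on the node's own cost, and the benefit-cost rule earns it on the rest of the budget.
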